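\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\lin}{\mathbf{K}}
\newcommand{\gen}{\bar{\mathbf{K}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pit}{\tilde\Pi}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Out of equilibrium functional central limit theorems up to times $o(N)$
for $N$ queues with shortest-of-$L$ routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\em Abstract\/}. A network of $N$ queues with service rate $\beta$ receives
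customers at rate $N\alpha$, and each customer goes to the shortest of
$L\ge2$ sampled queues. Graham proved that on fixed time intervals the
fluctuations of the empirical tails converge to an Ornstein-Uhlenbeck process.
We find how long this approximation lasts. The limit initial law is assumed to
have finite mean, and the initial fluctuations to be bounded in probability in
$\ell_2$. For all $\alpha,\beta>0$ we construct a coupling whose error, in a
norm stronger than the uniform norm, vanishes up to times $N^a$ for every
$a<1/2$. After division by $\sqrt{1+t}$ it vanishes up to all times $o(N)$.
When $\alpha\ge\beta$ the fluctuations have size $\sqrt t$, the horizon $o(N)$
is necessary, and the exponent $1/2$ is optimal. The proof rests on a bound for
the second derivative of the limit flow which is uniform in time and requires
no stability.
\end{quote}

\section{Introduction}

\subsection{The queuing model}

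Fix an integer $L\ge2$ and rates $\alpha,\beta>0$. There are $N\ge L$ single
server queues with unlimited waiting room and exponential services of rate
$\beta$. Each customer of a Poisson stream of rate $N\alpha$ inspects a
uniformly chosen set of $L$ queues and enters one of the shortest. All sources
of randomness are independent.

The fraction of queues holding at least $k$ customers at time $t$ is denoted by
$R^N_t(k)$. We set
\[
\V=\{v\in\RR^\NN: v(0)=1,\ v(k)\downarrow0\}\,,\qquad
\V_1=\V\cap\ell_1\,,\qquad \V^N=\V\cap N^{-1}\NN^\NN\subset\V_1\,.
\]
Then $R^N$ is a Markov process on $\V^N$. In state $v$, its coordinate $k\ge1$
increases by $1/N$ at rate $NF^N_+(v)(k)$ and decreases by $1/N$ at rate
$NF_-(v)(k)$, where
\[
F^N_+(v)(k)=\alpha\bigl(\pi^N(v(k-1))-\pi^N(v(k))\bigr)\,,\qquad
F_-(v)(k)=\beta\bigl(v(k)-v(k+1)\bigr)\,,
\]
and $\pi^N(a)=\prod_{i=0}^{L-1}\frac{Na-i}{N-i}=a^L+O(1/N)$ uniformly on $[0,1]$.

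\subsection{Laws of large numbers}

Let $F_+(v)(k)=\alpha(v(k-1)^L-v(k)^L)$ and $F=F_+-F_-$. The limit equation
$\dot u=F(u)$ reads
\begin{equation}\label{ode}
\dot u_t(k)=\alpha\bigl(u_t(k-1)^L-u_t(k)^L\bigr)
-\beta\bigl(u_t(k)-u_t(k+1)\bigr)\,,\qquad k\ge1\,.
\end{equation}
For $u_0$ in $\V_1$ it has a unique solution $u_t=S_tu_0$ in $\V_1$, and $R^N$
converges to $u$ on bounded intervals if $R^N_0$ converges to $u_0$; see
Vvedenskaya, Dobrushin and Karpelevich~\cite{VDK} and Graham~\cite{G00}.

For $\alpha<\beta$ the flow $S$ has a globally attracting point in $\V_1$
\cite{VDK}, and Luczak and McDiarmid~\cite{LM07} give approximations which hold
uniformly in time. For $\alpha\ge\beta$ the network has no equilibrium.

\subsection{Central limit theorems}

The fluctuation process is
\[
Z^N=\sqrt N\,(R^N-u)\,.
\]
Let $w$ be a positive sequence with $w(k+1)/w(k)$ bounded away from $0$ and
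$\infty$, and let $L_2(w)$ have squared norm $\sum_k x(k)^2/w(k)$.
Graham~\cite[Theorem~2.4]{G03} proves the following functional central limit
theorem (CLT) for all $\alpha$ and $\beta$. If $\sum_k u_0(k)/w(k)<\infty$, and
$Z^N_0$ is tight and converges in law for the weak topology of $L_2(w)$, then
$Z^N$ converges in law, for the associated Skorokhod topology, to an
Ornstein-Uhlenbeck process. This is a statement on fixed intervals $[0,T]$, and
the bounds in its proof grow exponentially in $T$.

Budhiraja and Friedlander~\cite{BF} obtain a CLT on fixed intervals for a wider
class of routing rules. For $\alpha<\beta$, doubly exponential initial tails and
sampling with replacement, Luczak and Norris~\cite{LN} couple the first
$O(\log\log N)$ coordinates of $Z^N$ with their limit on a fixed interval, with
error $O(N^{-1/2}\log N)$. Long times have been reached through stability. For
$\alpha<\beta$, Graham~\cite{G05} proves moment bounds uniform in time and the
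CLT in equilibrium; see \cite{BD,BS} for CLTs uniform in time for stable
interacting diffusions. At the load $\alpha/\beta=1-1/N$,
Kalimulina~\cite{Kal} shows that on the time scale $N$ the recentered mean
queue length converges along subsequences to a nonlinear diffusion.

We extend the CLT of \cite{G03} to growing horizons, with no stability
condition. Suppose that $u_0$ is in $\V_1$ and that the norms
$\|Z^N_0\|_{\ell_2}$ are tight; this follows from the assumptions of \cite{G03}
whenever $w$ is bounded. Theorem~\ref{fclt} shows that the Ornstein-Uhlenbeck
approximation holds with error $o(1)$ up to times $N^a$ for $a<1/2$, and with
error $o(\sqrt{1+t})$ up to times $o(N)$. For $\alpha\ge\beta$, the latter holds
on $[0,T_N]$ {\em if and only if\/} $T_N=o(N)$. Theorem~\ref{rate} gives
non-asymptotic bounds. For $\alpha\ge\beta$, large $N$ and
$\sqrt N\le T\le N$, they show that the best mean error for the tail sums
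$\sum_{k\ge l}Z^N_t(k)$, $t\le T$, has exact order $T/\sqrt N$.

Expanding a particle system along its limit flow is a known method, see for
instance Gast~\cite{Gast} and Jourdain and Tse~\cite{JT}. The main new
ingredient here is Theorem~\ref{flow}, which controls the second derivative of
the flow at all times although perturbations need not decay.
Section~\ref{Sfclt} proves the estimates on the flow and states the main
results, and Section~\ref{Sproofs} builds the coupling and proves the upper and
lower bounds.

\section{The functional central limit theorem}\label{Sfclt}

We fix a compact interval of $(0,\infty)$ containing $\alpha$ and $\beta$. The
positive constants $C$ and $c$ may change from line to line. They depend only on
$L$, on this interval, and on the parameters $A$, $p$, $\gamma$ when these are
present. The $L^p$ norm of a real random variable is written $\|\cdot\|_p$.

Let $\ell_1^0=\{x\in\ell_1:x(0)=0\}$, with canonical basis $(\delta_k)_{k\ge1}$.
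For a sequence $x$ with convergent series, and for $j,l\ge1$ and $T\ge1$, we set
\[
\bar x(l)=\sum_{k\ge l}x(k)\,,\qquad \|x\|_*=\sup_{l}|\bar x(l)|\,,\qquad
\|x\|_{[T]}=\sup_{|j-l|\le T}|\bar x(j)-\bar x(l)|\,.
\]
On $\V_1$ the norm $\|\cdot\|_*$ induces the stop-loss distance, which controls
all tail probabilities as well as the mean. If $x(0)=0$ then
\begin{equation}\label{norms}
\|x\|_\infty\le\|x\|_{[T]}\le2\|x\|_*\le2\|x\|_{\ell_1}\,,\qquad
\|x\|_{[T]}\le\sqrt T\,\|x\|_{\ell_2}\,.
\end{equation}

The map $F$ is polynomial on the affine Banach space $\{v\in\ell_1:v(0)=1\}$.
Hence $S$ is smooth on a neighborhood of $\RR_+\times\V_1$, and its derivatives
solve the variational equations. With $b(k)=\alpha Lv(k)^{L-1}$, the derivative
$\lin(v)=DF(v)$ is
\[
\lin(v)x(k)=b(k-1)x(k-1)-(b(k)+\beta)x(k)+\beta x(k+1)\,,\qquad k\ge1\,.
\]
Summation gives $\overline{\lin(v)x}=\gen(v)\bar x$, where
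\[
\gen(v)f(j)=\One_{j\ge2}\,b(j-1)\bigl(f(j-1)-f(j)\bigr)
+\beta\bigl(f(j+1)-f(j)\bigr)\,,\qquad j\ge1\,,
\]
is a Markov generator. This is an instance of Siegmund duality~\cite{Sieg}.

Given a solution $u$ and $s\le t$, let $P_{s,t}=DS_{t-s}(u_s)$ and $Q_{s,t}$ be
the evolution operators
\[
\partial_tP_{s,t}=\lin(u_t)P_{s,t}\,,\qquad
\partial_tQ_{s,t}=\gen(u_t)Q_{s,t}\,,\qquad P_{s,s}=Q_{s,s}=\mathrm{Id}\,,
\]
so that $\overline{P_{s,t}x}=Q_{s,t}\bar x$. The matrix $P_{s,t}$ is nonnegative
with column sums at most $1$. The row $Q_{s,t}(l,\cdot)$ is the law at time $s$
of a chain with generators $\gen(u_r)$, started from $l$ at time $t$ and run
backward; we call it the dual chain. Thus $P_{s,t}$ is nonexpansive for
$\|\cdot\|_{\ell_1}$ and $\|\cdot\|_*$. Since $\V_1$ is convex, $S_t$ is
nonexpansive for both norms and preserves order. Such comparison properties are
classical for this model \cite{VDK,LM06}.

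We write $\D f_s=\partial_sf_s-\gen(u_s)f_s$. If $s\mapsto f_s$ is $C^1$ in
$\ell_\infty$ then
\begin{equation}\label{duh}
f_t=Q_{r,t}f_r+\int_r^tQ_{s,t}\D f_s\,ds\,.
\end{equation}
For $a$ and $a+h$ in $[0,1]$, the function
\[
B(a,h)=(a+h)^L-a^L-La^{L-1}h=h^2\sum_{i=0}^{L-2}(i+1)a^i(a+h)^{L-2-i}
\]
satisfies $a^{L-2}h^2\le B(a,h)\le L^2h^2$. Let $u^-(j)=u(j-1)$. Substitution in
(\ref{ode}) gives, for $j\ge2$,
\begin{align}
\D u^-(j)&=\alpha B\bigl(u(j-1),u(j-2)-u(j-1)\bigr)\ge0\,,
&\D u^-(1)&=\beta(1-u(1))\ge0\,,\label{Dum}\\
\D u(j)&=-\alpha B\bigl(u(j-1),u(j)-u(j-1)\bigr)\le0\,,
&\D u(1)&=\alpha(1-u(1)^L)\,.\label{Du}
\end{align}
On paths $z=(z_s)_{s\le t}$ with $z_s(0)=0$ we define the Hilbert seminorms
\[
|z|_{t,l}^2=\int_0^t\sum_{j\ge1}Q_{s,t}(l,j)
\bigl(z_s(j-1)^2+z_s(j)^2\bigr)\,ds\,.
\]

\begin{thm}\label{flow}
Let $u_0$ be in $\V_1$, $T\ge1$, $t\le T$, $l\ge1$, and $x,x'$ be in $\ell_1^0$.
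Let $z_s=P_{0,s}x$. Then
\[
\mbox{(a)}\ \ \|z_t\|_{[T]}\le C\|x\|_{[T]}\,,\qquad
\mbox{(b)}\ \ |z|_{t,l}\le C\|x\|_{[T]}\,,
\]
\[
\mbox{(c)}\ \ \|D^2S_t(u_0)[x,x']\|_*\le C\|x\|_{[T]}\|x'\|_{[T]}\,.
\]
The constant depends neither on $u_0$ nor on $T$.
\end{thm}

\begin{proof}
We have $|\bar x(j)-\bar x(l)|\le(1+2|j-l|/T)\|x\|_{[T]}$, and the dual chain
makes unit jumps at rate at most $\alpha L+\beta$. Therefore
\begin{equation}\label{init}
\sum_jQ_{0,t}(l,j)\bigl(\bar x(j)-\bar x(l)\bigr)^2\le C\|x\|_{[T]}^2\,.
\end{equation}
This gives $\|z_t-x\|_*\le C\|x\|_{[T]}$ and hence (a).

For (b) consider
\[
f_s(j)=\bigl(\bar z_s(j)-\bar x(l)\bigr)^2+z_s(j-1)^2\,.
\]
We omit the time index, evaluate $b$ at $u_s$, and set $d(j)=b(j-2)-b(j-1)$.
Using $\D\bar z=0$ and $\dot z=\lin(u)z$ we find, for $j\ge2$,
\begin{align*}
\D f(j)={}&-\beta z(j)^2-\beta\bigl(z(j)-z(j-1)\bigr)^2+2d(j)z(j-1)z(j-2)\\
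&-b(j-1)\Bigl(z(j-1)^2+\bigl(z(j-1)-z(j-2)\bigr)^2\Bigr)\,.
\end{align*}
For $j=1$ only the first two terms are present. These two terms add up to at
most $-\frac\beta3(z(j)^2+z(j-1)^2)$. The third term is at most
$\frac\beta6z(j-1)^2+\frac6\beta d(j)^2z(j-2)^2$.

The factor $d(j)^2$ is controlled by the solution itself. With $\varphi(y)=y^L$
and $0\le a\le a'\le1$,
\[
\bigl(\varphi'(a')-\varphi'(a)\bigr)^2
=2\int_a^{a'}\bigl(\varphi'(y)-\varphi'(a)\bigr)\varphi''(y)\,dy
\le2L^2B(a,a'-a)\,,
\]
so $d(j)^2\le2\alpha L^2\,\D u^-(j)$ by (\ref{Dum}). Since
$\|z_s\|_\infty\le C\|x\|_{[T]}$ by (a), for all $j\ge1$
\[
\tfrac\beta6\bigl(z(j-1)^2+z(j)^2\bigr)\le-\D f(j)+C\|x\|_{[T]}^2\,\D u^-(j)\,.
\]
We integrate against $Q_{s,t}(l,j)\,ds$ and use (\ref{duh}), $f_t\ge0$ and
$0\le u^-\le1$. This gives
$\frac\beta6|z|_{t,l}^2\le Q_{0,t}f_0(l)+C\|x\|_{[T]}^2$, and (\ref{init})
yields (b).

Let $z'_s=P_{0,s}x'$. By the second variational equation, the tail sum at $l$ of
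$D^2S_t(u_0)[x,x']$ is
\[
\alpha L(L-1)\int_0^t\sum_{j\ge2}Q_{s,t}(l,j)\,u_s(j-1)^{L-2}z_s(j-1)z'_s(j-1)\,ds\,.
\]
Then (c) follows from (b) and the Cauchy-Schwarz inequality.
\end{proof}

Integrating along segments, we obtain for $v,v'$ in $\V_1$, $t\le T$ and $k\ge1$
\begin{gather}
\|S_tv'-S_tv\|_{[T]}+\|(DS_t(v')-DS_t(v))\delta_k\|_*\le C\|v'-v\|_{[T]}\,,
\label{lip}\\
\|S_tv'-S_tv-DS_t(v)(v'-v)\|_*\le C\|v'-v\|_{[T]}^2\,.\label{tay}
\end{gather}

The queue lengths may drift to infinity, but they stay together. Let
$\chi_m(k)=\One_{k\le m}$ for $m$ in $\NN$, and define the spread of $v$ in
$\V_1$ by
\[
\sigma(v)=\min_m\|v-\chi_m\|_{\ell_1}=\sum_{k\ge1}\min\{v(k),1-v(k)\}\,.
\]
An exponential Lyapunov function is used for a similar purpose, for finite
networks in equilibrium, in \cite[Lemma~3.3]{Kal}.

\begin{thm}\label{spread}
For all $u_0$ in $\V_1$ and $t\ge0$ we have $\sigma(u_t)\le\sigma(u_0)+C$.
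\end{thm}

\begin{proof}
Since $S_t$ is nonexpansive in $\ell_1$, we may assume $u_0=\chi_m$. Then $u_t$
is the tail of the law of a birth and death process $X_t$ started at $m$, with
death rate $\beta\One_{k\ge1}$ and birth rate
\[
a_t(k)=\alpha\sum_{i=0}^{L-1}u_t(k)^iu_t(k+1)^{L-1-i}\le\alpha L\,.
\]
Let $X'$ be an independent copy, $0<\theta\le1$, and
$g_t=\EE\cosh\theta(X_t-X'_t)$, which is finite because the rates are bounded.
The death rate is nondecreasing in $k$, so the Dynkin formula gives
\[
\dot g_t\le C\theta^2g_t+\sinh\theta\;
\EE\bigl[(a_t(X_t)-a_t(X'_t))\sinh\theta(X_t-X'_t)\bigr]\,.
\]
Let $q(y)=\max\{k:u_t(k)\ge y\}$. This function is nonincreasing, $X_t$ has the
law of $q(U)$ for $U$ uniform on $(0,1)$, and
$a_t(q(U))=\EE(\alpha LU^{L-1}\mid q(U))$. The last expectation in the display
is thus
\[
-2\alpha L\iint_{y<y'}\bigl(y'^{\,L-1}-y^{L-1}\bigr)
\sinh\theta\bigl(q(y)-q(y')\bigr)\,dy\,dy'\,.
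\]
We restrict this integral to the image of the map
$(y,y')\mapsto(y/2,(1+y')/2)$. This map has Jacobian $1/4$ and does not decrease
$q(y)-q(y')$, and on its image the first factor is at least $2^{1-L}$. The
expectation is therefore at most
$-c\,\EE|\sinh\theta(X_t-X'_t)|\le-c(g_t-1)$.

We obtain $\dot g_t\le C\theta^2g_t-c\theta(g_t-1)$ with $g_0=1$, so $g$ is
bounded for a small fixed $\theta$. We conclude using
$\sigma(u_t)=\min_n\EE|X_t-n|\le\EE|X_t-X'_t|$.
\end{proof}

The limit process is the one in \cite{G03}. Let $M(k)$, $k\ge1$, be independent
continuous centered Gaussian martingales with brackets
$\int_0^t(F_++F_-)(u_s)(k)\,ds$. For $Y_0$ in $\ell_1^0$ independent of $M$, the
Ornstein-Uhlenbeck process started at $Y_0$ is
\begin{equation}\label{ou}
Y_t=Y_0+\int_0^t\lin(u_s)Y_s\,ds+M_t=P_{0,t}Y_0+\int_0^tP_{s,t}\,dM_s\,.
\end{equation}
The brackets of the $\bar M(l)$ add up to
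$\int_0^t\sum_l(\alpha u_s(l-1)^L+\beta u_s(l))\,ds<\infty$. Hence $\bar M$ is
continuous in $\ell_2$, and $Y$ is continuous for $\|\cdot\|_*$.

We denote by $Y^N$ this process started at $Z^N_0$; its dynamics do not involve
$N$. A coupling of $Z^N$ and $Y^N$ is any joint construction in which both have
their prescribed laws conditionally on $R^N_0$.

\begin{thm}\label{rate}
Let $A\ge1$ and $1\le T\le N$. Let $u_0$ in $\V_1$ and a deterministic $R^N_0$
in $\V^N$ satisfy
\begin{equation}\label{hyp}
\sigma(u_0)\le A\,,\qquad\|R^N_0-u_0\|_*\le A\,,\qquad
\|Z^N_0\|_{[T]}\le A\sqrt T\,,
\end{equation}
and set $\eps=\sqrt{T/N}+N^{-1/4}$.
\\
(a) There is a coupling, not depending on $T$ or $A$, such that for all $p\ge2$
and $0<\gamma<1$
\begin{align}
\sup_{t\le T,\ l\ge1}\bigl\|\bar Z^N_t(l)-\bar Y^N_t(l)\bigr\|_p
&\le C\sqrt T\,\eps\,,\label{point}\\
\Bigl\|\,\sup_{t\le T}\|Z^N_t-Y^N_t\|_*\Bigr\|_p
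&\le C\sqrt T\,\eps^\gamma\,.\label{path}
\end{align}
(b) Assume that $\alpha\ge\beta$, or that $u_0(n)=1$ for some $n\ge2\beta T$.
If $T$ exceeds a constant $T_0$, then some $Y^N_t(k)$ with $T-1\le t\le T$ has
variance at least $cT$, and every coupling satisfies
\begin{equation}\label{low}
\sup_{t\le T,\ l\ge1}\EE\bigl|\bar Z^N_t(l)-\bar Y^N_t(l)\bigr|\ge c\,T/\sqrt N\,.
\end{equation}
\end{thm}

The bounds (\ref{point}) and (\ref{low}) match for $\sqrt N\le T\le N$. The
constants are uniform, so the load may tend to $1$ with $N$, and $u_0$ may
depend on $N$. The second case in (b) covers a stable network which is draining
a large backlog. For fixed $T$ the rate $N^{-1/4}$ is weaker than the one in
\cite{LN}, where the latter applies.

We now state the main result.

\begin{thm}\label{fclt}
Let $u_0$ be in $\V_1$, and let $R^N_0$ be random in $\V^N$ with
$(\|Z^N_0\|_{\ell_2})_{N\ge L}$ tight. For horizons $T_N$, consider the
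convergences in probability
\begin{align}
\sup_{t\le T_N}\|Z^N_t-Y^N_t\|_*&\longrightarrow0\,,\label{abs}\\
\sup_{t\le T_N}\frac{\|Z^N_t-Y^N_t\|_*}{\sqrt{1+t}}&\longrightarrow0\,.\label{rel}
\end{align}
(a) For all $\alpha,\beta>0$ there are couplings for which (\ref{abs}) holds
whenever $T_N=O(N^a)$ with $a<1/2$, and (\ref{rel}) holds whenever $T_N=o(N)$.
\\
(b) Let $\alpha\ge\beta$. For any couplings, (\ref{abs}) implies
$T_N=o(\sqrt N)$, and (\ref{rel}) implies $T_N=o(N)$. The last implication
remains true with $\|\cdot\|_\infty$ in place of $\|\cdot\|_*$.
\end{thm}

Suppose in addition that $Z^N_0$ converges in law in $\ell_1$ to $Z_0$. This
holds under the assumptions of \cite{G03} if $w$ is summable, since $L_2(w)$
then embeds compactly in $\ell_1$. By the Skorokhod representation theorem and
the bound $\|P_{0,t}(Z^N_0-Z_0)\|_*\le\|Z^N_0-Z_0\|_{\ell_1}$, we may then
replace $Y^N$ in (a) by the process (\ref{ou}) started at $Z_0$, which is the
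limit in \cite{G03}.

We do not treat the independent case $L=1$ or unbounded weights, and we do not
claim convergence in the weighted norms. We leave open whether (\ref{abs}) holds
for every $T_N=o(\sqrt N)$. For $\alpha<\beta$ and a fixed $u_0$ with light
tails the fluctuations stay bounded \cite{G05}, so the interest of (\ref{rel})
lies in the case $\alpha\ge\beta$.

\section{The proof}\label{Sproofs}

\subsection{The coupling}

Let $E=\{+,-\}\times(0,1]$. Let $\nu$ be the measure on $E$ equal to
$\alpha\,dy$ on the first copy of $(0,1]$ and to $\beta\,dy$ on the second, and
let $\lambda=ds\otimes\nu$ on $\RR_+\times E$. Let $\Pi$ be a Poisson measure of
intensity $N\lambda$, $\Pit=N^{-1/2}(\Pi-N\lambda)$, and $W$ be a Gaussian white
noise of intensity $\lambda$.

For $v$ in $\V_1$ and $e$ in $E$ we define $J(v,e)$ through its tail sums
\[
\bar J(v,(+,y))(l)=\One_{y\le v(l-1)^L}\,,\qquad
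\bar J(v,(-,y))(l)=-\One_{y\le v(l)}\,.
\]
For $v$ in $\V^N$ we define $J^N(v,e)$ likewise, with $\pi^N(v(l-1))$ in place
of $v(l-1)^L$. Each of these vectors is $0$ or some $\pm\delta_k$. We realize
the network and the Gaussian martingale as
\begin{equation}\label{sde}
R^N_t=R^N_0+\frac1N\int_0^tJ^N(R^N_{s-},e)\,d\Pi\,,\qquad
M_t=\int_0^tJ(u_s,e)\,dW\,,
\end{equation}
where integration over $E$ is implicit and $(\Pi,W)$ is independent of $R^N_0$.
Integrals against $\Pit$ are taken in the filtration of $R^N_0$ and $\Pi$. Those
against $W$ have deterministic integrands, so no common filtration is needed.

For $p\ge2$ and predictable $f$ with values in a separable Hilbert space, the
Bichteler-Jacod inequality (see \cite{MR}) states that
\begin{equation}\label{bj}
\EE\Bigl|\int f\,d\Pit\Bigr|^p\le C\,\EE\Bigl(\int|f|^2d\lambda\Bigr)^{p/2}
+CN^{1-p/2}\,\EE\int|f|^pd\lambda\,.
\end{equation}
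In particular, if $f$ is real, $|f|\le2$ and $V=\int|f|\,d\lambda$, then
\begin{equation}\label{bj1}
\EE\Bigl|\int f\,d\Pit\Bigr|^p\le C\,\EE\bigl(V^{p/2}+N^{1-p/2}V\bigr)
\le C\,\EE\bigl(V+N^{-1}\bigr)^{p/2}\,.
\end{equation}
If such an $f$ is deterministic then $\|\int f\,dW\|_p\le C\sqrt V$.

We couple $\Pi$ and $W$ by the dyadic scheme of Koml\'os, Major and
Tusn\'ady~\cite{KMT}, in the way Rio~\cite{Rio} does for functions of bounded
variation. Two known facts are used. First, a Poisson variable of mean $\mu$ and
a normal variable of mean and variance $\mu$ can be coupled at $L^p$ distance at
most $C\log(2+\mu)$, for all $p$ at once \cite{KMT}. Second, if $G$ is standard
normal and $b_n$ is its quantile transform to the binomial law of parameters $n$
and $1/2$, then $|2b_n-n-\sqrt n\,G|\le2+G^2/4$. This is Tusn\'ady's lemma, see
\cite{BM}.

\begin{lem}\label{kmt}
There is a coupling of $\Pi$ and $W$ with the following property. Let $T\ge1$
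and let $f$ be deterministic, with $|f|\le1$ and $f=0$ for $s>T$. Suppose that
the two functions $f(\cdot,\pm,\cdot)$, extended by $0$ to $\RR^2$, change by at
most $C_0T|h|$ in $L^1(\RR^2)$ under any translation $h$. Then for $p\ge2$
\[
\Bigl\|\int f\,d\Pit-\int f\,dW\Bigr\|_p\le C\sqrt T\,N^{-1/4}\,,
\]
where $C$ also depends on $C_0$.
\end{lem}

\begin{proof}
Choose $n$ with $\sqrt N\le2^n<2\sqrt N$. The cells of generation $0$ are the
squares $(k,k+1]\times\{\pm\}\times(0,1]$. Each cell $H$ of generation $i<2n$ is
cut into halves $H'$ and $H''$, alternately in $s$ and in $y$. The variables
$G_H=(W(H')-W(H''))/\sqrt{\lambda(H)}$ are independent standard normal, and are
independent of the values of $W$ on generation $0$.

For $H$ of generation $0$ we draw $\Pi(H)$ given $W(H)$ using the first fact,
independently over cells. Given $\Pi(H)$, we let $\Pi(H')$ be the binomial
quantile transform of $G_H$, and $\Pi(H'')=\Pi(H)-\Pi(H')$. Within the cells of
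generation $2n$ we place the points uniformly and independently. The result is a
Poisson measure of intensity $N\lambda$.

Ordered by generation, the variables
$d_H=\Pi(H')-\Pi(H'')-\sqrt{N\lambda(H)}\,G_H$ are martingale differences. The
second fact gives
\[
|d_H|\le2+G_H^2/4+|G_H|\,\frac{|\Pi(H)-N\lambda(H)|}{\sqrt{N\lambda(H)}}\,,
\]
and $N\lambda(H)\ge c$, so $\|d_H\|_p\le C$.

Let $f_i$ be obtained by averaging $f$ on the cells of generation $i$. These
have area $2^{-i}$ and diameter at most $C2^{-i/2}$, so the assumption on
translations gives $\|f-f_i\|_{L^1}\le CT2^{-i/2}$. We write
$f_{i+1}-f_i=\sum_Ha_H(\One_{H'}-\One_{H''})$, where $H$ runs over generation
$i$ and $|a_H|\le1$. Then
\[
\sum_Ha_H^2\le\sum_H|a_H|=2^i\|f_{i+1}-f_i\|_{L^1}\le CT2^{i/2}\,.
\]
The part $f_{2n}-f_0$ contributes $N^{-1/2}\sum a_Hd_H$, summed over all
generations $i<2n$. By the Burkholder inequality its $L^p$ norm is at most
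$CN^{-1/2}(T2^n)^{1/2}\le C\sqrt TN^{-1/4}$. The part $f_0$ contributes at most
$4T$ independent centered terms, hence at most $C\sqrt{T/N}\log N$. For
$f-f_{2n}$ we bound the two integrals separately, using (\ref{bj1}) with
$V\le CT/\sqrt N$.
\end{proof}

The coupling in Theorems~\ref{rate}~(a) and \ref{fclt}~(a) is given by
(\ref{sde}) and Lemma~\ref{kmt}.

\subsection{The upper bounds}

In this subsection we assume (\ref{hyp}) and write $R=R^N$ and $Y=Y^N$. For a
random sequence $x$, let $\|x\|_{*,p}$ be the $L^p$ norm of $\|x\|_*$. For
$s\le t\le T$ we set
\begin{gather*}
\xi_{s,t}=\sqrt N\,(R_t-S_{t-s}R_s)\,,\qquad
I_{s,t}=\int_s^tDS_{t-r}(R_{r-})J^N(R_{r-},e)\,d\Pit\,,\\
\zeta_{s,t}=Y_t-P_{s,t}Y_s=\int_s^tP_{r,t}J(u_r,e)\,dW\,.
\end{gather*}

\begin{lem}\label{dyn}
We have $\|\xi_{s,t}-I_{s,t}\|_{*,p}\le C(t-s+N^{-1})/\sqrt N$.
\end{lem}

\begin{proof}
Between jumps, $r\mapsto S_{t-r}R_r$ has derivative $-DS_{t-r}(R_r)F(R_r)$. By
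(\ref{tay}), its jump at a point of $\Pi$ is
$N^{-1}DS_{t-r}(R_{r-})J^N(R_{r-},e)$ up to an error at most $CN^{-2}$ in
$\|\cdot\|_*$. Moreover $\|\int J^N(v,e)\,\nu(de)-F(v)\|_*\le C/N$. Hence
\[
\|\xi_{s,t}-I_{s,t}\|_*\le CN^{-3/2}\,\Pi((s,t]\times E)+CN^{-1/2}(t-s)\,,
\]
and a Poisson variable of mean $\mu$ has $L^p$ norm at most $C(\mu+1)$.
\end{proof}

The next lemma shows that the effect of the noise stays near the median. For
$m$ in $\NN$ let
\[
\phi_l(x)=\begin{cases}\bar x(l)&\mbox{if }l>m\,,\\
\bar x(1)-\bar x(l)&\mbox{if }1\le l\le m\,,\end{cases}
\qquad
h_l(v)=\begin{cases}v(l-1)&\mbox{if }l>m\,,\\
1-v(l)&\mbox{if }1\le l\le m\,.\end{cases}
\]
Then $\|x\|_*\le|\bar x(1)|+\sup_l|\phi_l(x)|$. For $v$ in $\V_1$, monotonicity
gives
\begin{equation}\label{hl}
\sum_lh_l(v)\le1+\|v-\chi_m\|_{\ell_1}\,,\qquad
h_l(v)\le\frac{2(1+\|v-\chi_m\|_{\ell_1})}{1+|l-m|}\,.
\end{equation}

\begin{lem}\label{loc}
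For all $m$, $l$, $t$ and all $v$ in $\V_1$,
\[
\int\bigl|\phi_l\bigl(DS_t(v)J(v,e)\bigr)\bigr|\,\nu(de)\le C\,h_l(S_tv)\,.
\]
For $v$ in $\V^N$ the same bound holds with $J^N$ in place of $J$.
\end{lem}

\begin{proof}
In this proof $u$ is the solution started at $v$. Since
$\phi_l(P_{0,t}\delta_k)\ge0$, the integral equals
$\phi_l(P_{0,t}(F_++F_-)(v))$, with $F^N_+$ in place of $F_+$ in the second
case. Both $F_+(v)(k)$ and $F^N_+(v)(k)$ are at most $\alpha L(v(k-1)-v(k))$,
because one of the sampled queues must have length $k-1$. It thus suffices to
prove $\phi_l(z_t)\le h_l(u_t)$ for $z_t=P_{0,t}x$, where either
$x(k)=v(k-1)-v(k)$ or $x(k)=v(k)-v(k+1)$. In both cases $z\ge0$,
$\bar x\le u_0^-$ and $\bar x(1)-\bar x\le1-u_0$.

By (\ref{duh}) and (\ref{Dum}) we have $\bar z_t\le Q_{0,t}u_0^-\le u_t^-$,
which settles $l>m$. Next let $g_s(j)=\bar z_s(1)-\bar z_s(j)-(1-u_s(j))$. Then
$g_0\le0$ and $g_s(1)\le0$, and (\ref{Du}) gives
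$\D g_s(j)=-\beta z_s(1)+\D u_s(j)\le0$ for $j\ge2$. Stopping the dual chain
when it hits $1$ shows that $g_t\le0$, which settles $l\le m$.
\end{proof}

\begin{lem}\label{apriori}
Let $p>2$ and $\Gamma=\sup_{t\le T}\|Z^N_t\|_{[T]}$.
\\
(a) We have $\|\Gamma\|_p\le C\sqrt T$, and for $t-s\ge1/N$
\[
\Bigl\|\sup_{s\le r\le t}\bigl(\|\xi_{s,r}\|_*+\|\zeta_{s,r}\|_*\bigr)\Bigr\|_p
\le C\sqrt{t-s}\,.
\]
(b) If $t\le T$, $m$ attains the minimum in $\sigma(u_t)$, and $1\le n\le N$, then
\[
\sum_{l\,:\,|l-m|>n}\EE\bigl|\phi_l(I_{0,t}-\zeta_{0,t})\bigr|^p\le Cn\,(T/n)^{p/2}\,.
\]
\end{lem}

\begin{proof}
Since $\|F\|_*\le\alpha+\beta$ on $\V_1$,
\begin{equation}\label{crude}
\sup_{s\le r\le t}\|\xi_{s,r}\|_*\le N^{-1/2}\,\Pi((s,t]\times E)+C\sqrt N\,(t-s)\,.
\end{equation}
Hence $\Lambda=N^{-1/2}\sup_{t\le T}\|\xi_{0,t}\|_*$ has finite moments.

Fix $t$ and choose $m$ as in (b). For $r\le t$ we have
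$\|S_{t-r}R_r-u_t\|_*\le\|R_r-u_r\|_*\le\Lambda+A$. On $\V_1$ the function
$\|v-\chi_m\|_{\ell_1}=m-\bar v(1)+2\bar v(m+1)$ is $3$-Lipschitz for
$\|\cdot\|_*$. Theorem~\ref{spread} therefore gives
$\|S_{t-r}R_r-\chi_m\|_{\ell_1}\le C(1+\Lambda)$.

The integrand of $\phi_l(I_{s,t})$ is bounded by $1$. Let $V_l\le C(t-s)$ be the
$\lambda$-integral of its absolute value. Lemma~\ref{loc} and (\ref{hl}) give
\begin{equation}\label{Vl}
\sum_lV_l\le C(t-s)(1+\Lambda)\,,\qquad V_l\le\frac{C(t-s)(1+\Lambda)}{1+|l-m|}\,.
\end{equation}
The same bounds hold for $\zeta_{s,t}$, without $\Lambda$. If $t-s\ge1/N$, then
(\ref{bj1}) gives $\EE|\phi_l(I_{s,t})|^p\le C(t-s)^{p/2-1}\EE V_l$ and
$\|\bar I_{s,t}(1)\|_p\le C\sqrt{t-s}$. We sum over $l$, and use Lemma~\ref{dyn}
and $T\le N$, to get
\[
\|\xi_{s,t}\|_{*,p}\le CK\sqrt{t-s}\,,\qquad K=(1+\EE\Lambda)^{1/p}\,.
\]

We pass to the supremum by bisection, as in M\'oricz~\cite{Mor}. The flow is
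nonexpansive, so $\|\xi_{s,t}\|_*\le\|\xi_{s,r}\|_*+\|\xi_{r,t}\|_*$ for
$s\le r\le t$. Let $\mu(\tau)$ be the supremum over $s\le T-\tau$ of the $L^p$
norm of $\sup_{s\le r\le s+\tau}\|\xi_{s,r}\|_*$. Then
\[
\mu(2\tau)\le CK\sqrt\tau+2^{1/p}\mu(\tau)\qquad\mbox{for }\tau\ge1/N\,,
\]
and $\mu(\tau)\le C\sqrt\tau$ on $[1/N,2/N]$ by (\ref{crude}). As
$2^{1/p}<\sqrt2$, induction gives $\mu(\tau)\le CK\sqrt\tau$ on $[1/N,T]$. In
particular $\EE\Lambda^p\le C(1+\EE\Lambda)$, so $\|\Lambda\|_p\le C$ and
$K\le C$. This proves the bound on $\xi$. The bound on $\Gamma$ follows, since
$\Gamma\le2\sup_{t\le T}\|\xi_{0,t}\|_*+C\|Z^N_0\|_{[T]}$ by (\ref{lip}).

For $\zeta$ there is no jump term, so $\|\zeta_{s,t}\|_{*,p}\le C\sqrt{t-s}$ for
all $s\le t$. Also $\zeta_{s,t}=P_{r,t}\zeta_{s,r}+\zeta_{r,t}$. The same
bisection bounds the maximum over any dyadic grid of $[s,t]$, and continuity
completes the proof of (a).

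Finally, (\ref{bj1}), (\ref{Vl}) and $\|\Lambda\|_p\le C$ bound the sum in (b) by
$CT^{p/2}n^{1-p/2}+CN^{1-p/2}T$, which is at most $Cn(T/n)^{p/2}$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{rate}~(a)\/}.
We reach $Y$ from $Z^N$ in three steps. We linearize, we replace the random jump
rates by their limits, and we replace $\Pit$ by $W$. The process obtained after
two steps is the jump approximation of Luczak and
Norris~\cite[Theorem~2.2]{LN}. A fourth step gives (\ref{path}).

{\em Step 1.} We have $Z^N_t=\sqrt N(S_tR_0-S_tu_0)+\xi_{0,t}$. By (\ref{tay}),
(\ref{hyp}) and Lemma~\ref{dyn},
\begin{equation}\label{first}
\|Z^N_t-P_{0,t}Z^N_0-I_{0,t}\|_{*,p}\le CT/\sqrt N\,.
\end{equation}
Let
\[
U_t=P_{0,t}Z^N_0+\int_0^tP_{r,t}J^N(R_{r-},e)\,d\Pit\,.
\]
By (\ref{lip}), the integrands in $I_{0,t}$ and $U_t$ differ by at most
$C\Gamma/\sqrt N$ in $\|\cdot\|_*$. Then (\ref{bj}), Lemma~\ref{apriori} and
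(\ref{first}) give
\begin{equation}\label{ZU}
\sup_{t\le T,\ l\ge1}\|\bar Z^N_t(l)-\bar U_t(l)\|_p\le CT/\sqrt N\,.
\end{equation}

{\em Step 2.} Fix $t$ and $l$, and view $(U_s)_{s\le t}$ as an element of the
Hilbert space defined by $|\cdot|_{t,l}$. Its deterministic part has norm at
most $C\sqrt T$ by Theorem~\ref{flow}~(b). The remainder is the integral against
$\Pit(dr,de)$ of the paths $s\mapsto\One_{s\ge r}P_{r,s}J^N(R_{r-},e)$. These
have norm at most $C$, by Theorem~\ref{flow}~(b) for the solution started at
$u_r$. Hence (\ref{bj}) gives $\|\,|U|_{t,l}\|_p\le C\sqrt T$. With (\ref{ZU})
and the Minkowski inequality we get
\[
\bigl\|\,|Z^N|_{t,l}\bigr\|_p\le C\sqrt T\,\bigl(1+T/\sqrt N\bigr)\,.
\]
Replacing $J^N(R_{s-},e)$ by $J(u_s,e)$ changes $\bar U_t(l)$ by the integral
against $\Pit$ of
\[
\One_{s\le t}\sum_jQ_{s,t}(l,j)\bigl(\bar J(u_s,e)-\bar J^N(R_{s-},e)\bigr)(j)\,.
\]
This function is bounded by $1$, and the $\lambda$-integral $V$ of its absolute
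value satisfies
\[
V\le\frac{CT}N+\frac C{\sqrt N}\int_0^t\sum_jQ_{s,t}(l,j)
\bigl(|Z^N_s(j-1)|+|Z^N_s(j)|\bigr)ds
\le\frac{CT}N+C\sqrt{\frac TN}\,|Z^N|_{t,l}\,.
\]
Thus $\|V\|_p\le C(T/\sqrt N+T^2/N)\le CT\eps^2$. By (\ref{bj1}) the change is
at most $C\sqrt T\eps$ in $L^p$.

{\em Step 3.} The remaining difference with $\bar Y_t(l)$ is
$\int f\,d\Pit-\int f\,dW$, where
\[
f(s,e)=\One_{s\le t}\sum_jQ_{s,t}(l,j)\bar J(u_s,e)(j)\,.
\]
For each sign, $f$ is monotone in $y$ and bounded by $1$. For $s,s'\le t$, both
$\sum_j|Q_{s,t}(l,j)-Q_{s',t}(l,j)|$ and $\|u_s-u_{s'}\|_\infty$ are at most
$C|s-s'|$, hence so is $\int|f(s,e)-f(s',e)|\,\nu(de)$. Lemma~\ref{kmt}
therefore applies, and (\ref{point}) is proved.

{\em Step 4.} We may increase $p$, so we assume $1-4/p\ge\gamma$. Let
$\Delta=Z^N-Y$ and $n=\lceil\eps^{-2}\rceil$. Then $n\le N$ and
$\eps^{-2}\le n\le5\eps^{-2}$. By (\ref{first}), $\Delta_t$ differs from
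$I_{0,t}-\zeta_{0,t}$ by at most $C\sqrt{T/n}$ in $\|\cdot\|_{*,p}$. With $m$ as
in Lemma~\ref{apriori}~(b), we use (\ref{point}) for $\bar\Delta_t(1)$ and for
the $\phi_l(\Delta_t)$ with $|l-m|\le n$, and that lemma for the other $l$. This
gives
\[
\EE\|\Delta_t\|_*^p\le Cn\,(T/n)^{p/2}\,,\qquad t\le T\,.
\]
Let $t_i=iT/n$. For $t_i\le t\le t_{i+1}$ we have
$Z^N_t=\sqrt N(S_{t-t_i}R_{t_i}-S_{t-t_i}u_{t_i})+\xi_{t_i,t}$, so (\ref{tay})
gives
\[
\|\Delta_t\|_*\le\|\Delta_{t_i}\|_*+C\Gamma^2/\sqrt N
+\|\xi_{t_i,t}\|_*+\|\zeta_{t_i,t}\|_*\,.
\]
Summing $p$-th moments over the $n$ intervals and using
Lemma~\ref{apriori}~(a), we obtain
\[
\EE\sup_{t\le T}\|\Delta_t\|_*^p\le Cn^2(T/n)^{p/2}\le CT^{p/2}\eps^{p-4}\,.
\]
Since $\eps\le2$, this proves (\ref{path}).\hfill$\Box$

\subsection{The lower bounds}

We show that few servers are idle, and deduce that the noise accumulates at a
level where the equation is nonlinear.

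\begin{lem}\label{idle}
Under either assumption in Theorem~\ref{rate}~(b), we have $1-u_t(1)\le C/T$ for
$T/2\le t\le T$.
\end{lem}

\begin{proof}
Suppose that $u_0(n)=1$ with $n\ge2\beta T$. Since
$\dot u(j)\ge\beta(u(j+1)-u(j))$, the quantity $1-u_t(1)$ is at most the
probability that a Poisson variable of mean $\beta t$ is at least $n$. This is
at most $1/(\beta T)$ by the Chebyshev inequality.

Suppose that $\alpha\ge\beta$. Let $v$ solve (\ref{ode}) with $\beta$ in place
of $\alpha$, starting at $\chi_0$. Then
$\frac d{ds}S_{t-s}v_s=DS_{t-s}(v_s)(\dot v_s-F(v_s))\le0$, so
$v_t\le S_t\chi_0\le u_t$. It suffices to bound $\eta_t=1-v_t(1)$.

The derivative $\dot v$ solves the linearized equation and starts at
$\beta\delta_1$, so it is nonnegative. Its tail sums are therefore nonnegative
and nonincreasing, which gives $0\le v_t(l-1)^L-v_t(l)\le\eta_t$ for $l\ge1$. By
induction
\[
1-\eta_tL^l\le v_t(l)\le\exp\bigl(-\eta_tL^{l-1}\bigr)\,.
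\]
Thus $\eta_t>0$, and summation gives $|\bar v_t(1)-\log_L(1/\eta_t)|\le C$.
Since $\frac d{dt}\bar v_t(1)=\beta\eta_t$, we get
$\frac d{dt}L^{\bar v_t(1)}\ge c$. Hence $\eta_t\le CL^{-\bar v_t(1)}\le C/t$.
\end{proof}

\begin{lem}\label{site}
Let $\sigma(u_0)\le A$, let either assumption in Theorem~\ref{rate}~(b) hold,
and let $T$ exceed a large constant. There are $k\ge1$ and
$[t_1,t_2]\subset[T-1,T]$, not depending on $N$ or $R^N_0$, such that
$t_2-t_1\ge c$ and
\[
u_s(k)\ge c\,,\qquad\Var\zeta_{0,s}(k)\ge cT\,,\qquad t_1\le s\le t_2\,.
\]
\end{lem}

\begin{proof}
Let $t=T-1$ and $\zeta=\zeta_{0,t}$. By (\ref{duh}) and (\ref{Du}),
\[
Q_{s,t}u_s(1)\ge u_t(1)-\alpha L\int_s^t(1-u_r(1))\,dr\,.
\]
By Lemma~\ref{idle} this is at least $1/2$ for $t-cT\le s\le t$. Keeping only
the service noise and applying the Jensen inequality in $y$, we get
\[
\Var\bar\zeta(1)\ge\beta\int_0^t\bigl(Q_{s,t}u_s(1)\bigr)^2ds\ge c_1T\,.
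\]
Lemma~\ref{loc}, used with $m=0$ and with $m=l$, gives
\[
\Var\bar\zeta(l)\le C_1T\,u_t(l-1)\,,\qquad
\Var\bigl(\bar\zeta(1)-\bar\zeta(l)\bigr)\le C_1T\,(1-u_t(l))\,.
\]
Let $\kappa=\min\{1/4,c_1/(16C_1)\}$. Let $l_1$ be the largest $l\ge1$ with
$u_t(l)\ge1-\kappa$, or $1$ if there is none. Let $l_2$ be the smallest $l$ with
$u_t(l-1)\le\kappa$. Theorem~\ref{spread} gives
$0<l_2-l_1\le2+\sigma(u_t)/\kappa\le C$. By the triangle inequality in $L^2$,
the sum $\sum_{l_1\le k<l_2}\zeta(k)$ has variance at least $c_1T/4$. Hence some
$k$ in this range has $\Var\zeta(k)\ge cT$, and it satisfies $u_t(k-1)>\kappa$.

All $\zeta_{0,r}(j)$ with $r\le T$ have variance at most $CT$. So (\ref{ou})
gives $\|\zeta_{0,s}(k)-\zeta(k)\|_2\le C\sqrt{(s-t)T}$ for $t\le s\le T$, and
the variance stays above $cT$ on $[t,t+\tau]$ for a constant $0<\tau\le1$. On
this interval $u_s(k-1)\ge\kappa e^{-\beta}$ and
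$\dot u_s(k)\ge\alpha u_s(k-1)^L-(\alpha+\beta)u_s(k)$. Thus $u_s(k)\ge c$ on
$[t_1,t_2]=[t+\tau/2,t+\tau]$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{rate}~(b)\/}.
Lemma~\ref{site} gives the variance bound. With its notation, consider the
linear functional
\[
\Theta(z)=\bar z_{t_2}(k+1)-\bar z_{t_1}(k+1)
-\int_{t_1}^{t_2}\gen(u_s)\bar z_s(k+1)\,ds\,.
\]
Then $\Theta(Y^N)=\bar M_{t_2}(k+1)-\bar M_{t_1}(k+1)$, whereas (\ref{sde}) gives
\begin{equation}\label{Theta}
\begin{split}
\Theta(Z^N)={}&\alpha\sqrt N\int_{t_1}^{t_2}B\bigl(u_s(k),N^{-1/2}Z^N_s(k)\bigr)\,ds\\
&+\int_{t_1}^{t_2}\bar J^N(R^N_{s-},e)(k+1)\,d\Pit+O(N^{-1/2})
\end{split}
\end{equation}
with a deterministic bound on the last term. Both martingale increments are
centered and have variance at most $C$. Since $B(a,h)\ge a^{L-2}h^2$ and
$u_s(k)\ge c$, every coupling satisfies
\begin{equation}\label{bias}
\EE\,\Theta(Z^N-Y^N)\ge\frac1{\sqrt N}
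\Bigl(c\int_{t_1}^{t_2}\EE\bigl(Z^N_s(k)^2\bigr)\,ds-C\Bigr)\,.
\end{equation}

Let $\theta$ be the left-hand side of (\ref{low}). The left-hand side of
(\ref{bias}) is at most $C\theta$. On $[t_1,t_2]$ the Gaussian variable
$Y^N_s(k)$ satisfies $\EE|Y^N_s(k)|\ge c_2\sqrt T$. If $\theta\le c_2\sqrt T/4$
then $\EE|Z^N_s(k)|\ge c_2\sqrt T/2$, and (\ref{bias}) gives (\ref{low}) for
$T\ge T_0$. Otherwise (\ref{low}) holds because
$\sqrt T\ge T/\sqrt N$.\hfill$\Box$

\medskip
\noindent{\em End of the proof of Theorem~\ref{fclt}\/}.
If $R^N_0(k)>2u_0(k)$ then $R^N_0(k)\ge1/N$, and so
$R^N_0(k)\le NR^N_0(k)^2\le4Z^N_0(k)^2$. Hence
\[
\|R^N_0-u_0\|_*\le\max\{\bar R^N_0(1),\bar u_0(1)\}
\le2\bar u_0(1)+4\|Z^N_0\|_{\ell_2}^2\,.
\]
By this bound, (\ref{norms}) and tightness, (\ref{hyp}) holds for all $T\ge1$ on
an event whose probability is arbitrarily close to $1$, uniformly in $N$, when
$A$ is large. We condition on a value of $R^N_0$ in this event. All estimates
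below are uniform in this value.

For (a), let $\max\{a,0\}<a'<1/2$. We apply (\ref{path}) with $T=N^{a'}$ and
$\gamma>2a'$. The bound is $CN^{a'/2-\gamma/4}$, which gives (\ref{abs}). Next
let $1\le T_N=o(N)$. We apply (\ref{path}) with $\gamma=1/2$ to the horizons
$2^i\le2T_N$, $i\ge0$, for which the coupling is the same. The expectation of
the supremum in (\ref{rel}) is then at most
\[
C\sum_{1\le2^i\le2T_N}\Bigl(\sqrt{2^i/N}+N^{-1/4}\Bigr)^{1/2}
\le C\,(T_N/N)^{1/4}+CN^{-1/8}\log N\longrightarrow0\,.
\]

For (b), suppose first that $T_N\ge aN$ along a subsequence, with $0<a\le1$. By
Lemma~\ref{site} with $T=aN$, the variable $Y^N_{t_1}(k)$ is Gaussian with
variance at least $caN$. So $\PP(|Y^N_{t_1}(k)|\ge2\sqrt N)$ is bounded away
from $0$, whereas $|Z^N_{t_1}(k)|\le\sqrt N$ surely. Hence (\ref{rel}) fails,
even for $\|\cdot\|_\infty$.

Suppose finally that $T_N\ge a\sqrt N$ along a subsequence, with $0<a\le1$, and
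take $T=a\sqrt N$. Then $\eps\to0$, so (\ref{point}) and Lemma~\ref{site} give
$\EE(Z^N_s(k)^2)\ge cT$ on $[t_1,t_2]$ for large $N$. This concerns only the law
of $Z^N$. Hence (\ref{bias}) gives $\EE\,\Theta(Z^N-Y^N)\ge ca$ for large $N$,
under any coupling. On the other hand (\ref{Theta}), the bound $B(y,h)\le L^2h^2$
and $\|\Gamma\|_4\le C\sqrt T$ give $\|\Theta(Z^N-Y^N)\|_2\le C$. By the
Paley-Zygmund inequality, $|\Theta(Z^N-Y^N)|\ge ca/2$ with probability bounded
away from $0$. Since $|\Theta(z)|\le C\sup_{t\le T}\|z_t\|_*$, the convergence
(\ref{abs}) fails.\hfill$\Box$

\end{document}
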